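# Ranking by Marginals under Negative Label Dependence: The Regret Is One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting items by marginal probability and keeping the top $k$ is optimal for every TP monotonic multivariate loss in two settings: independent labels and mutually exclusive labels. We ask what survives when the two settings are combined. Exact optimality fails already for the $F$-measure on three labels. We determine the worst case over strongly Rayleigh distributions, a class that contains both settings, their products, random spanning trees and determinantal processes. For every TP monotonic loss with values in $[0,1]$, ranking has regret at most $1/2$. This constant is sharp, and under negative association alone it rises to $1$. Moreover, assuming the Small-Set Expansion Hypothesis, no polynomial-time algorithm guarantees a smaller constant, even when given the full distribution. The upper bound rests on a coupling that preserves the number of positive labels and makes the difference of two true positive counts a shifted sum of independent Bernoulli variables.

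## 1. Introduction

Losses used in retrieval and imbalanced classification score a whole vector of predictions through its confusion matrix. Minimizing such a loss in expectation is a search over $2^n$ vectors, and the answer can depend on the entire joint distribution of the labels. Natarajan et al. (2016) showed that the search often collapses. If the loss is *TP monotonic*, meaning that it decreases in the number of true positives when the numbers of predicted and actual positives are fixed, then an optimal prediction consists of the $k$ most probable items for some $k$. They proved this twice, by different arguments: for independent labels, and for multinomial labels, where exactly one label is positive.

Many problems have both features. A batch of multiclass instances scored by one pooled confusion matrix has labels that are exclusive within an instance and independent across instances. More generally, labels may compete without excluding each other, as in determinantal models of summarization (Kulesza and Taskar, 2012). These distributions, like the two original ones, are *strongly Rayleigh*. How far from optimal can ranking be on this class, and can an efficient method do better?

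In this paper, we answer both questions. The worst-case regret of ranking, over all $n$ and all TP monotonic losses with values in $[0,1]$, is as follows.

| Label distribution | Worst-case regret | Source |
|---|---|---|
| Independent, or multinomial | $0$ | Natarajan et al. (2016) |
| Product of multinomials | $1/2$ | Theorem 1, Proposition 1 |
| Strongly Rayleigh | $1/2$ | Theorem 1, Proposition 1 |
| Negatively associated | $1$ | Theorem 3 |

One might expect a method that exploits the dependence to improve on $1/2$. We show that any polynomial-time improvement for determinantal labels would give a constant-factor approximation for Minimum Bisection (Theorem 4). So ranking loses its exact optimality, but under a standard complexity assumption it retains the best worst-case constant of any efficient algorithm.

**Related Work:** Lewis (1995) proved that ranking is optimal for the $F$-measure with independent labels, and del Coz et al. (2009) proved the multinomial counterpart. The closest work is Natarajan et al. (2016), which extends both results to TP monotonic losses. Results for arbitrary dependence have concentrated on individual losses. For the $F$-measure, Dembczyński et al. (2011) and Waegeman et al. (2014) give an exact algorithm and show that the worst-case regret of ranking is asymptotically at least $1/6$. For the Jaccard loss, exact optimization is NP-hard (Chierichetti et al., 2010), and calibrated convex surrogates need exponential dimension (Zhang, 2026). We know of no earlier guarantee under negative dependence that covers all TP monotonic losses.

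Strongly Rayleigh distributions were introduced by Borcea et al. (2009). Our coupling combines three existing ideas: determinantal representations of bivariate stable polynomials (Helton and Vinnikov, 2007; Borcea and Brändén, 2010), the spectral mixture representation of determinantal processes (Hough et al., 2006), and the contraction method of Asano (1970) and Ruelle (1971).

## 2. Loss Minimization with Dependent Labels

We condition on the instances throughout. Let $\mathbf Y\in\{0,1\}^n$ have distribution $\mathbb P$ and marginals $\eta_i=\mathbb P(Y_i=1)$. For a prediction $\mathbf s\in\{0,1\}^n$, write
$$|\mathbf s|=\sum_i s_i,\qquad T_{\mathbf s}=\sum_i s_iY_i,\qquad N=\sum_iY_i .$$

### 2.1. Losses and regret

Every loss of the confusion matrix has the form
$$L(\mathbf s,\mathbf Y)=\Phi\big(T_{\mathbf s}/n,\ |\mathbf s|/n,\ N/n\big).$$

**Definition 1** (TP Monotonicity). *$L$ is TP monotonic if $\Phi$ is nonincreasing in its first argument.*

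Natarajan et al. (2016) require strict decrease, so our upper bounds cover their class. Our lower bounds transfer to it as well. For $L$ with values in $[0,1]$, the loss
$$L_\gamma=(1-\gamma)L+\gamma(1-T_{\mathbf s}/n) \tag{1}$$
is strictly TP monotonic and differs from $L$ by at most $\gamma$.

Let $R(\mathbf s)=\mathbf E\,L(\mathbf s,\mathbf Y)$ and $R^*=\min_{\mathbf s}R(\mathbf s)$. The *regret* of $\mathbf s$ is $R(\mathbf s)-R^*$. Let $\mathbf s^{(k)}$ select the $k$ items with the largest marginals, with ties broken by index. The *ranking rule* returns the best of $\mathbf s^{(0)},\dots,\mathbf s^{(n)}$ under $R$. It therefore uses the joint distribution only to choose $k$.

### 2.2. Independent and multinomial labels

**Theorem** (Natarajan et al. (2016)). *If the labels are independent, or if $N=1$ almost surely, the ranking rule has zero regret for every TP monotonic loss.*

The conclusion is not preserved under products. Section 5 gives a counterexample for $F_1$ with one two-class variable and one independent label.

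### 2.3. Negative dependence

**Definition 2** (Strongly Rayleigh). *$\mathbb P$ is strongly Rayleigh if the polynomial $\mathbf E\prod_i z_i^{Y_i}$ is stable, that is, nonzero whenever all $z_i$ have positive imaginary part.*

Independent and multinomial distributions satisfy this by inspection, and the class is closed under products. It also contains weighted random spanning trees and *determinantal* distributions (Borcea et al., 2009). The latter are specified by a symmetric kernel $0\preceq K\preceq I$ through $\mathbb P(Y_i=1\text{ for all }i\in A)=\det K_A$, where $K_A$ denotes a principal submatrix.

A distribution is *negatively associated* if any two nondecreasing functions of disjoint sets of labels have nonpositive covariance (Joag-Dev and Proschan, 1983). Every strongly Rayleigh distribution has this property (Borcea et al., 2009).

## 3. Main Results

We begin with the guarantee for ranking. All proofs are in the appendices.

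**Theorem 1** (Regret of Ranking). *Let $\mathbb P$ be strongly Rayleigh, and let $L$ be TP monotonic with values in $[0,1]$. If $|\mathbf s|=|\mathbf s'|$, then*
$$R(\mathbf s)\le R(\mathbf s')+\tfrac12+\big(\eta\cdot\mathbf s'-\eta\cdot\mathbf s\big)_+ .$$
*In particular, the ranking rule has regret at most $1/2$.*

It is tempting to argue that a prediction with no more expected true positives than its rival can beat that rival at most half of the time. This is false, as Section 5 shows. One could instead evaluate the two predictions on independent copies of $\mathbf Y$. That works when $N$ is constant. In general the copies have different values of $N$, on which the loss may depend arbitrarily. The next result removes this obstacle.

**Theorem 2** (Coupling). *Let $\mathbb P$ be strongly Rayleigh, and let $\mathbf s,\mathbf s'$ be any two predictions. There are random variables $T,T',\bar N$ on one probability space such that:*

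1. *$(T,\bar N)$ has the law of $(T_{\mathbf s},N)$, and $(T',\bar N)$ has the law of $(T_{\mathbf s'},N)$;*
2. *for some integer $d\ge0$, $T'-T+d$ has the law of a sum of independent Bernoulli variables.*

The constant in Theorem 1 is sharp already for the simplest combination of independence and exclusion. Consider the loss that asks for at least $t$ relevant items among exactly $k$ retrieved:
$$L_{k,t}(\mathbf s,\mathbf Y)=\mathbf 1\big[\,|\mathbf s|\ne k\ \text{ or }\ T_{\mathbf s}<t\,\big]. \tag{2}$$
Call $\mathbb P$ a *pairing distribution* if the items are partitioned into pairs and an independent fair coin picks the one positive item of each pair.

**Proposition 1.** *Let $n=4m$ and $L=L_{2m,m}$. Every pairing distribution has all marginals equal to $1/2$ and has $R^*=0$. For every randomized prediction chosen without knowledge of the pairing, some pairing distribution gives it expected loss at least $1/2-1/\sqrt n$. The ranking rule also has regret at least $1/2-1/\sqrt n$ for some pairing distribution.*

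Nor can the hypothesis of Theorem 1 be relaxed to negative association.

**Theorem 3** (Negative Association). *For every $\delta\in(0,1)$ there are a negatively associated distribution and a loss of the form (2) for which the ranking rule has regret at least $1-\delta$.*

### 3.1. Consequences for Standard Losses

The losses (2) have a jump. For smoother losses, the same construction gives smaller bounds.

**Lipschitz losses:** The regret vanishes as the number of items grows.

**Proposition 2.** *Let $\mathbb P$ be strongly Rayleigh, and let $L$ be TP monotonic with $\Phi$ being $\Lambda$-Lipschitz in its first argument. The ranking rule has regret at most $\Lambda/(4\sqrt n)$.*

**The $F$-measure:** The score $F_\beta=(1+\beta^2)T_{\mathbf s}/(|\mathbf s|+\beta^2N)$ is not uniformly Lipschitz, but it admits a multiplicative guarantee.

**Proposition 3.** *Let $\mathbb P$ be strongly Rayleigh. For every $\mathbf s$ with $|\mathbf s|=k\ge1$,*
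$$\mathbf E\,F_\beta(\mathbf s^{(k)},\mathbf Y)\ \ge\ \frac{k+\beta^2}{k+2\beta^2}\ \mathbf E\,F_\beta(\mathbf s,\mathbf Y).$$

Thus ranking attains at least $2/3$ of the optimal expected $F_1$. Its regret is at most $1/(k^*+2)$, where $k^*$ is the size of an optimal prediction.

## 4. Algorithms

### 4.1. Computing the Ranking Rule

For a determinantal distribution, $\eta_i=K_{ii}$ and
$$\mathbf E\prod_i z_i^{Y_i}=\det\big(I-K+\operatorname{diag}(z)K\big).$$
Use one variable for the top $k$ items and a second for the rest. Interpolating the resulting bivariate polynomial gives the law of $(T_{\mathbf s^{(k)}},N)$. The ranking rule is therefore computable exactly in polynomial time. For other strongly Rayleigh distributions, samples suffice.

**Algorithm 1** Ranking from samples

1. Estimate the marginals from $m$ independent draws of $\mathbf Y$, and sort the items by the estimates.
2. Estimate the risks of all $n+1$ prefixes from $m$ further draws.
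3. Return the prefix with the smallest estimate.

**Proposition 4.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$, Algorithm 1 has regret at most*
$$\frac12+(n+2)\sqrt{\frac{\ln((4n+2)/\delta)}{2m}} .$$

### 4.2. Hardness Analysis

Proposition 1 leaves room for algorithms that inspect the dependence structure. We address these through Minimum Bisection, the problem of splitting the vertices of a graph into equal halves with as few crossing edges as possible.

**Theorem 4** (Hardness of Beating Ranking). *Fix a rational $\varepsilon\in(0,1/2)$. Suppose a polynomial-time algorithm, given a rational determinantal kernel and the table of a strictly TP monotonic loss with values in $[0,1]$, always returns a prediction of regret at most $1/2-\varepsilon$. Then Minimum Bisection can be approximated in polynomial time within a factor $4000/\varepsilon^3$.*

Under the Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010), approximating Minimum Bisection within any constant factor is NP-hard (Raghavendra et al., 2012). Assuming this hypothesis and $\mathrm P\ne\mathrm{NP}$, the best constant regret attainable in polynomial time for determinantal labels is exactly $1/2$, and ranking attains it.

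## 5. Examples

We give two exact calculations.

### 5.1. Ranking fails for $F_1$ on three labels

Let $a,b$ be mutually exclusive labels with probabilities $2/3$ and $1/3$. Let $c$ be independent of them, with probability $7/20$. The ranking is $a,c,b$.

| Prediction | Prefix of the ranking | Expected $F_1$ |
|---|---|---|
| $\emptyset$ | yes | $0$ |
| $\{a\}$ | yes | $53/90\approx0.589$ |
| $\{a,c\}$ | yes | $209/360\approx0.581$ |
| $\{a,c,b\}$ | yes | $121/200=0.605$ |
| $\{a,b\}$ | no | $\mathbf{73/120\approx0.608}$ |

Whenever $c$ is positive, there are two positives, so retrieving $c$ earns less recall. This outweighs its higher probability.

### 5.2. The original joint law is not a suitable coupling

Take three independent two-class variables whose first classes have probabilities $3/4$, $3/4$ and $0$. Let $\mathbf s'$ select the three first classes and $\mathbf s$ the three second classes. Both predictions have $3/2$ expected true positives, yet $\mathbb P(T_{\mathbf s'}>T_{\mathbf s})=9/16$. Under the coupling constructed for Theorem 2, this probability is $81/256$.

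## 6. Conclusions

Independence and exclusivity each make ranking by marginals exact. Their combination costs $1/2$ in the worst case, and the rest of the strongly Rayleigh class costs nothing more. A smaller constant is impossible from marginals alone, and is conditionally intractable even with the full distribution. The exact worst-case regret of individual losses on this class, such as $F_1$ and Jaccard, remains open.

## References

T. Asano. Theorems on the partition functions of the Heisenberg ferromagnets. *J. Phys. Soc. Japan*, 29, 1970.

J. Borcea and P. Brändén. Multivariate Pólya–Schur classification problems in the Weyl algebra. *Proc. London Math. Soc.*, 101, 2010.

J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22, 2009.

F. Chierichetti, R. Kumar, S. Pandey, and S. Vassilvitskii. Finding the Jaccard median. In *SODA*, 2010.

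J. J. del Coz, J. Díez, and A. Bahamonde. Learning nondeterministic classifiers. *JMLR*, 10, 2009.

K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. An exact algorithm for F-measure maximization. In *NIPS*, 2011.

J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.*, 60, 2007.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3, 2006.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 39, 1968.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5, 2012.

D. D. Lewis. Evaluating and optimizing autonomous text classification systems. In *SIGIR*, 1995.

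N. Natarajan, O. Koyejo, P. Ravikumar, and I. S. Dhillon. Optimal classification with multivariate losses. In *ICML*, 2016.

P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012.

D. Ruelle. Extension of the Lee–Yang circle theorem. *Phys. Rev. Lett.*, 26, 1971.

W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *JMLR*, 15, 2014.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

## A. Appendix A

The upper bounds use two published results.

**Fact 1** (Borcea and Brändén, 2010, Corollary 6.7, building on Helton and Vinnikov, 2007). *A real stable polynomial $f(x,z)$ of total degree $d\ge1$ can be written as $\pm\det(xA+zB+C)$, with $A,B,C$ real symmetric $d\times d$ matrices and $A,B\succeq0$.*

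**Fact 2** (Jogdeo and Samuels, 1968). *If a sum $X$ of independent Bernoulli variables has integer mean $\mu$, then $\mu$ is a median. In particular, $\Pr(X\le\mu)\ge1/2$.*

### A.1. Proof of Theorem 2

Let $d$ be the largest possible value of $N$. The case $d=0$ is trivial, so assume $d\ge1$. For $\kappa\in(0,1]^d$ and $J\subseteq[d]$, put
$$\pi(J)=\prod_{j\in J}\kappa_j\prod_{j\notin J}(1-\kappa_j).$$
Determinants of empty matrices equal $1$. We first represent all predictions through one latent set $J$.

**Lemma 1.** *There is a vector $\kappa\in(0,1]^d$, depending only on the law of $N$, with the following property. For each $\mathbf s$ there is a real symmetric matrix $0\preceq Q\preceq I$ such that*
$$\mathbf E\big[x^{T_{\mathbf s}}z^N\big]=\sum_{J\subseteq[d]}\pi(J)\,z^{|J|}\det(I-Q+xQ)_J . \tag{3}$$

*Proof.* The polynomial $f(x,z)=\mathbf E[x^{T_{\mathbf s}}z^{N-T_{\mathbf s}}]$ is obtained from a stable polynomial by identifying variables, so it is stable. Its total degree is $d$. Represent it as in Fact 1.

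Since $f(z,z)=\mathbf E z^N$ has degree $d$, the matrix $A+B$ is nonsingular, hence positive definite. The roots of $f(z,z)$ are the negatives of the eigenvalues of $(A+B)^{-1/2}C(A+B)^{-1/2}$. No root is positive, so $C\succeq0$ and $A+B+C\succ0$. Now $f(1,1)=1$ forces the sign to be $+$ and $\det(A+B+C)=1$. After a congruence by $(A+B+C)^{-1/2}$ and an orthogonal change of basis, we may assume
$$A+B=\Sigma=\operatorname{diag}(\kappa),\qquad C=I-\Sigma,\qquad 1\ge\kappa_1\ge\dots\ge\kappa_d>0 .$$
Then $\mathbf E z^N=\prod_j(1-\kappa_j+\kappa_jz)$. This factorization determines $\kappa$, which therefore does not depend on $\mathbf s$.

Set $Q=\Sigma^{-1/2}A\Sigma^{-1/2}$. Then $0\preceq Q\preceq I$, and
$$\mathbf E\big[x^{T_{\mathbf s}}z^N\big]=f(xz,z)=\det\big(I-\Sigma+z\Sigma^{1/2}(I-Q+xQ)\Sigma^{1/2}\big).$$
Expanding in principal minors gives (3). $\square$

The second lemma is an application of Asano contraction, which we prove in full.

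**Lemma 2.** *Let $M,M'$ be complex $d\times d$ matrices with $\operatorname{Re}\zeta^*M\zeta>0$ and $\operatorname{Re}\zeta^*M'\zeta>0$ for all nonzero $\zeta\in\mathbb C^d$. Then*
$$\sum_J\pi(J)\det M_J\det M'_J\ne0 .$$

*Proof.* Let $\mathcal H=\{(u,v)\in\mathbb C^2\setminus\{0\}:\operatorname{Re}(u\bar v)\ge0\}$. We claim that
$$\det\big(\operatorname{diag}(u)+\operatorname{diag}(v)M\big)=\sum_J\det M_J\prod_{j\notin J}u_j\prod_{j\in J}v_j \tag{4}$$
is nonzero when every $(u_j,v_j)$ lies in $\mathcal H$. Otherwise some $\zeta\neq0$ satisfies $u_j\zeta_j+v_j(M\zeta)_j=0$ for all $j$. If $v_j=0$, then $\zeta_j=0$. If $v_j\ne0$, then $\bar\zeta_j(M\zeta)_j=-(u_j/v_j)|\zeta_j|^2$, which has nonpositive real part. Summing over $j$ contradicts the assumption on $M$.

Multiply (4) by its analogue for $M'$ in new variables $(u'_j,v'_j)$. The product is linear in each of $2d$ pairs of variables, and is nonzero when all pairs lie in $\mathcal H$. We eliminate the indices $j$ one at a time while keeping both properties. Write the current form as
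$$a\,u_ju'_j+b\,u_jv'_j+b'\,v_ju'_j+c\,v_jv'_j ,$$
where the coefficients depend on the remaining pairs, and replace it by $(1-\kappa_j)a+\kappa_jc$.

To see that the new form is nonzero, fix the remaining pairs in $\mathcal H$. Setting both $j$-th pairs to $(1,0)$ shows $a\ne0$. Setting both to $(w,1)$ shows that $aw^2+(b+b')w+c$ has no root with $\operatorname{Re}w\ge0$. Hence $c/a$ is a product of two numbers with negative real parts, so $c/a\notin(-\infty,0]$. It follows that $(1-\kappa_j)a+\kappa_jc\ne0$.

After $d$ steps, the form is the sum in the statement. $\square$

We now construct the coupling. Let $Q,Q'$ be the matrices of Lemma 1 for $\mathbf s,\mathbf s'$. The eigenvalues of $Q_J$ lie in $[0,1]$, so $\det(I-Q+xQ)_J$ is a probability generating function in $x$. The same holds for $Q'$. Draw $J\sim\pi$ and set $\bar N=|J|$. Given $J$, draw $T$ and $T'$ independently from these two generating functions. Part 1 follows from (3).

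For part 2, take $x\in\mathbb C\setminus(-\infty,0]$ and write $x=\xi^2$ with $\operatorname{Re}\xi>0$. Put
$$M=\xi(I-Q)+\xi^{-1}Q,\qquad M'=\xi^{-1}(I-Q')+\xi Q' .$$
Both matrices satisfy the assumption of Lemma 2, because $\operatorname{Re}\xi$ and $\operatorname{Re}\xi^{-1}$ are positive. Therefore
$$\mathbf E\,x^{T'-T}=\sum_J\pi(J)\det(\xi^{-1}M)_J\det(\xi M')_J=\sum_J\pi(J)\det M_J\det M'_J\ne0 .$$
So all roots of the polynomial $\mathbf E\,x^{T'-T+d}$ lie in $(-\infty,0]$. Its value at $x=1$ is $1$, so it factors as $\prod_i(1-p_i+p_ix)$ with $p_i\in(0,1]$. This proves part 2. $\square$

### A.2. Proof of Theorem 1

Use the coupling of Theorem 2, and set $X=T'-T+d$ and $\Delta=\eta\cdot\mathbf s'-\eta\cdot\mathbf s$. Then $\mathbf EX=d+\Delta$. With $k=|\mathbf s|$, TP monotonicity and boundedness give
$$R(\mathbf s)-R(\mathbf s')=\mathbf E\Big[\Phi\big(\tfrac Tn,\tfrac kn,\tfrac{\bar N}n\big)-\Phi\big(\tfrac{T'}n,\tfrac kn,\tfrac{\bar N}n\big)\Big]\le\Pr(T'>T)=\Pr(X>d). \tag{5}$$

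If $\Delta\le0$, add independent Bernoulli variables to obtain a Bernoulli sum $\tilde X\ge X$ with mean $d$. By Fact 2, $\Pr(X>d)\le\Pr(\tilde X>d)\le1/2$.

If $\Delta>0$, thin the summands independently to obtain a Bernoulli sum $\tilde X\le X$ with mean $d$. Then $\Pr(X\ne\tilde X)\le\mathbf E(X-\tilde X)=\Delta$, so $\Pr(X>d)\le1/2+\Delta$.

For the last assertion, take $\mathbf s'$ optimal and $\mathbf s=\mathbf s^{(|\mathbf s'|)}$, so that $\Delta\le0$. $\square$

### A.3. Proof of Proposition 1

A union of $m$ pairs has $2m$ items and exactly $m$ positives, so $R^*=0$.

Choose the pairing uniformly at random. Then $\mathbf Y$ is uniform among vectors with $2m$ ones. For any fixed $\mathbf s$ of size $2m$, the count $T_{\mathbf s}$ is hypergeometric and symmetric about $m$. Its risk, averaged over pairings, is
$$\frac12\left(1-\binom{2m}{m}^2\Big/\binom{4m}{2m}\right)\ge\frac12-\frac1{2\sqrt m}=\frac12-\frac1{\sqrt n}.$$
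Here we used $4^j/(2\sqrt j)\le\binom{2j}{j}\le4^j/\sqrt{\pi j}$. Predictions of other sizes have loss $1$. The bound thus holds on average for every randomized prediction, and hence for some pairing. Finally, the ranking rule has risk $R(\mathbf s^{(2m)})$, and $\mathbf s^{(2m)}$ is the same for all pairings. $\square$

### A.4. Proof of Theorem 3

Fix an integer $\ell>2/\delta$. Let $Z$ be $0$ with probability $1-\delta$, and uniform on $\{1,\dots,\ell\}$ otherwise. Then $\mathbf EZ>1$. Put $\rho=\min_{0\le j\le\ell}\Pr(Z=j)$.

For large $t$, take two independent blocks of $2t$ items each. In the first block, a uniformly random set of $t-1$ items is positive. In the second, a uniformly random set of $t-Z$ items is positive. The first block has strictly larger marginals. Under $L_{2t,t}$, every prefix of the ranking therefore has risk $1$, while selecting the second block has risk $\delta$.

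Uniform subsets of fixed size are negatively associated, and so are independent unions of negatively associated families (Joag-Dev and Proschan, 1983). It remains to show that the second block is negatively associated when $t$ is large.

**Reduction to counts.** Split that block into two parts of sizes $1\le n_1\le t\le n_2$, with positive counts $T_1,T_2$. Given these counts, the parts are independent uniform subsets. The average of a nondecreasing function over subsets of a given size is nondecreasing in that size. Hence it suffices to prove
$$\operatorname{Cov}\big(\mathbf 1[T_1\le x],\mathbf 1[T_2\le y]\big)\le0 \tag{6}$$
for integers $0\le x<n_1$ and $0\le y<n_2$. If $x+y<t-\ell$, the two events are disjoint. If $x+y\ge t-1$, their complements are disjoint. In both cases (6) holds, so assume $t-\ell\le x+y\le t-2$.

Choose an integer $h>\ell$, independent of $t$, such that
$$\theta:=\Big(\frac{h+\ell}{h-\ell}\Big)^2\le1+\frac{\rho}{2\ell}.$$
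For $t-\ell\le m\le t$, let $g(m)=\Pr(t-Z=m)/\binom{2t}{m}$ be the probability of one label vector with $m$ ones. For large $t$, every ratio $g(m)/g(m')$ is at least $\rho/2$.

**Case 1: $h\le y\le n_2-h$.** We show that $q(a)=\Pr(T_2\le y\mid T_1=a)$ is nondecreasing on the support of $T_1$, which implies (6). It is $0$ when $a+y<t-\ell$ and $1$ when $a+y\ge t$. So we need only compare $q(a)$ and $q(a+1)$ for $0\le a<n_1$ with $j=a+y\in[t-\ell,t-2]$.

Given $T_1=a$, the total count $m\in[t-\ell,t]$ has weights $w_m=g(m)\binom{n_2}{m-a}>0$. Let $W_-=\sum_{m\le j}w_m$ and $W_+=\sum_{m\ge j+2}w_m$. By unimodality, $\binom{n_2}{y+1}$ is at least every binomial coefficient on one of its two sides. Therefore
$$w_{j+1}\ge\frac{\rho}{2\ell}\min(W_-,W_+).$$
Passing from $a$ to $a+1$ multiplies $w_m$ by $(m-a)/(n_2-m+a+1)$. Since $|m-a-y|\le\ell$, any two of these multipliers have ratio at most $\theta$. Thus
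$$\frac{q(a+1)}{1-q(a+1)}\Big/\frac{q(a)}{1-q(a)}\ \ge\ \frac1\theta\Big(1+\frac{w_{j+1}}{W_-}\Big)\Big(1+\frac{w_{j+1}}{W_+}\Big)\ \ge\ 1 .$$

**Case 2: $y<h$.** Then $t-\ell-h<x<n_1\le t$. Each of the events $\{T_1>x\}$ and $\{T_2\le y\}$ confines the label vector to Hamming distance at most $2(\ell+h)$ from the indicator of the first part. Each therefore has probability at most $t^{O(1)}4^{-t}$, with constants depending only on $\ell$ and $h$. Their intersection contains a vector with counts $(x+1,y)$, whose probability is at least $\rho4^{-t}$. For large $t$, the two events are positively correlated, which is equivalent to (6).

**Case 3: $y>n_2-h$.** Then $x<h$ and $n_2<t+h$. Each of $\{T_1\le x\}$ and $\{T_2>y\}$ confines the label vector to distance at most $\ell+3h$ from the indicator of the second part. Their intersection contains a vector with counts $(x,y+1)$. The estimate of Case 2 again gives (6).

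All requirements on $t$ are uniform in $n_1$, $x$ and $y$, which completes the proof. $\square$

### A.5. Proof of Proposition 2

Couple an optimal $\mathbf s'$, of size $k$, with $\mathbf s=\mathbf s^{(k)}$. Put $W=T'-T$, so that $\mathbf EW\le0$. Both $T,T'$ lie in $[0,k]$, and both $\bar N-T,\bar N-T'$ lie in $[0,n-k]$. Hence $|W|\le n/2$. The Bernoulli representation of $W$ thus has at most $n$ nonconstant summands, and $\operatorname{Var}W\le n/4$. By the equality in (5), the regret is at most
$$\frac\Lambda n\,\mathbf EW_+\le\frac{\Lambda}{2n}\,\mathbf E|W-\mathbf EW|\le\frac{\Lambda}{4\sqrt n}.\qquad\square$$

### A.6. Proof of Proposition 3

Let $\psi(m)=(1+\beta^2)/(k+\beta^2m)$. In the representation (3), the conditional mean of the true positive count given $J$ is $\sum_{j\in J}Q_{jj}$. For any prediction $\mathbf s$ of size $k$, it follows that
$$\mathbf E\,F_\beta(\mathbf s,\mathbf Y)=\sum_jQ_{jj}\kappa_jc_j,\qquad \eta\cdot\mathbf s=\sum_jQ_{jj}\kappa_j,$$
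where $c_j=\mathbf E\,\psi(1+|J\setminus\{j\}|)$ does not depend on $\mathbf s$.

Put $r=(k+\beta^2)/(k+2\beta^2)$. The function $\psi$ is nonincreasing, and $\psi(m+1)\ge r\psi(m)$ for $m\ge1$. Also $|J\setminus\{j\}|\le|J\setminus\{l\}|+1$ for all $j,l$. Hence $\min_jc_j\ge r\max_jc_j$, and
$$\mathbf E\,F_\beta(\mathbf s^{(k)},\mathbf Y)\ge(\eta\cdot\mathbf s^{(k)})\min_jc_j\ge r\,(\eta\cdot\mathbf s)\max_jc_j\ge r\,\mathbf E\,F_\beta(\mathbf s,\mathbf Y).\qquad\square$$

## B. Appendix B

### B.1. Proof of Proposition 4

Let $\gamma$ be the square root in the statement. By Hoeffding's inequality, with probability at least $1-\delta$, all $n$ marginal estimates $\hat\eta_i$ and all $n+1$ risk estimates are accurate to within $\gamma$. Let $\mathbf s^*$ be optimal, and let $\hat{\mathbf s}$ be the estimated prefix of the same size. Then
$$\eta\cdot(\mathbf s^*-\hat{\mathbf s})\le(\eta-\hat\eta)\cdot(\mathbf s^*-\hat{\mathbf s})\le n\gamma .$$
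Theorem 1 gives $R(\hat{\mathbf s})\le R^*+1/2+n\gamma$. Choosing the prefix by its estimated risk adds at most $2\gamma$. $\square$

### B.2. Proof of Theorem 4

We build a kernel for which all predictions of size $n/2$ have the same expected number of true positives, while the variance encodes a cut.

Let $G$ be a simple graph with an even number $\nu$ of vertices. Write $c(X)$ for the number of edges leaving a vertex set $X$, and $c$ for the minimum bisection value. If $\nu^2\le8000/\varepsilon^3$, use exhaustive search. If $c=0$, a subset-sum computation on the component sizes finds an optimal bisection. Otherwise, we run the construction below for every guess of $c$ in $\{1,\dots,\nu^2\}$ and keep the best bisection found. It suffices to analyze the correct guess.

**An orthogonal matrix that encodes $G$.** Let $B$ be skew-symmetric, with $B_{uv}=\pm1$ on edges and $0$ elsewhere. Set
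$$\tau=\frac1{2\nu^2},\qquad U=(I+\tau B)(I-\tau B)^{-1}.$$
The matrix $U$ is rational and orthogonal, and
$$U-I-2\tau B=2\tau^2B^2(I-\tau B)^{-1}.$$
Since $\|B\|_F^2\le\nu^2$ and $(I-\tau B)^{-1}$ has operator norm at most $1$, this remainder has Frobenius norm at most $\tau$. In particular, $U_{vv}\ge1/2$.

For $x,x'\in[0,1]^\nu$, define
$$\Psi(x,x')=\sum_{u,v}U_{uv}^2\big[x_u(1-x'_v)+(1-x_u)x'_v\big].$$
The blocks $U_{X,X^c}$ and $U_{X^c,X}$ have Frobenius norms within $\tau$ of $2\tau\sqrt{c(X)}$. Hence, whenever $c(X)\ge1$,
$$2\tau^2c(X)\le\Psi(\mathbf 1_X,\mathbf 1_X)\le18\tau^2c(X). \tag{7}$$

**The distribution.** Let $D$ be the power of $4$ with $1\le D\tau^2<4$. Let $H$ be a $D\times D$ Sylvester–Hadamard matrix, scaled to be orthogonal, so that its entries are $\pm D^{-1/2}$. Put
$$K=\frac12\begin{pmatrix}I&U\otimes H\\(U\otimes H)^{\mathsf T}&I\end{pmatrix}.$$
This is a rational orthogonal projection of order $n=2\nu D=O(\nu^5)$. All marginals equal $1/2$. Each vertex $v$ owns $D$ items in each of the two halves. For a prediction $\mathbf s$, let $x_v$ and $x'_v$ be the fractions of these two groups that it selects. Since $K_{ii}=\sum_jK_{ij}^2$,
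$$\operatorname{Var}T_{\mathbf s}=\sum_{i:s_i=1}K_{ii}-\sum_{i,j:\,s_i=s_j=1}K_{ij}^2=\sum_{i,j:\,s_i=1,\,s_j=0}K_{ij}^2=\frac D4\,\Psi(x,x'). \tag{8}$$

**The loss.** Let $b=\lceil\sqrt{72c/\varepsilon}\,\rceil$ and $L=L_{n/2,\;n/4-b}$, as in (2). Selecting all items owned by one side of an optimal bisection gives a count with mean $n/4$. Its variance is at most $18c$, by (7) and (8). Chebyshev's inequality then gives $R^*\le\varepsilon/4$.

Run the assumed algorithm on $K$ and the strict loss (1) with $\gamma=\varepsilon/8$. Under $L$, its output $\mathbf s$ has risk at most
$$\frac\varepsilon4+\Big(\frac12-\varepsilon\Big)+2\gamma=\frac12-\frac\varepsilon2 .$$
Thus $|\mathbf s|=n/2$, and $T_{\mathbf s}$ has the integer mean $n/4$.

**Low risk forces low variance.** Let $S$ be the set of selected items. The generating function of $T_{\mathbf s}$ is $\det(I-K+zK)_S$, so $T_{\mathbf s}$ is distributed as a sum of independent Bernoulli variables. Fact 2 and the risk bound give
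$$\Pr(n/4-b\le T_{\mathbf s}\le n/4)\ge\varepsilon/2 .$$
Let $\sigma^2=\operatorname{Var}T_{\mathbf s}$. For $|\theta|\le\pi$, a Bernoulli sum satisfies
$$|\mathbf Ee^{i\theta T_{\mathbf s}}|\le e^{-2\sigma^2\sin^2(\theta/2)}\le e^{-2\sigma^2\theta^2/\pi^2}.$$
By Fourier inversion, each point probability is at most $1/\sigma$ when $\sigma>0$. Hence $\sigma\le2(b+1)/\varepsilon$. Using $b+1\le11\sqrt{c/\varepsilon}$ and (8), we obtain
$$\Psi:=\Psi(x,x')=\frac{4\sigma^2}D\le\frac{2000\,\tau^2c}{\varepsilon^3}\le\frac{500}{\varepsilon^3\nu^2}<\frac1{16}. \tag{9}$$

**Rounding.** Let $X=\{v:x_v>1/2\}$ and $X'=\{v:x'_v>1/2\}$. Put $q_v=x_v(1-x'_v)+(1-x_v)x'_v$. Since $U_{vv}^2\ge1/4$, we have $\sum_vq_v\le4\Psi<1/4$. A vertex in exactly one of $X,X'$ would have $q_v\ge1/4$, so $X=X'$.

Next, $q_v$ is a convex combination of $x_v$ and $1-x_v$, so $q_v\ge|x_v-\mathbf 1_X(v)|$. The same bound holds for $x'_v$. Because $\sum_v(x_v+x'_v)=\nu$, it follows that
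$$\big|\nu-2|X|\big|\le2\sum_vq_v<\tfrac12 .$$
Thus $X$ is an exact bisection, and in particular $c(X)\ge1$.

Finally, if $u$ and $v$ lie on opposite sides of $X$, the bracket in the definition of $\Psi(x,x')$ is at least $1/4$. Hence $\Psi(\mathbf 1_X,\mathbf 1_X)\le4\Psi$. Combining this with (7) and (9) gives
$$c(X)\le\frac{2\Psi}{\tau^2}\le\frac{4000}{\varepsilon^3}\,c .\qquad\square$$
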